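# A SHORT PROOF OF THE TRANSPORT RISK THEOREM: HOW MUCH GEOMETRY DOES IT NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Noisy vectors attached to different points of a manifold can be averaged after parallel transport or after a fixed linear reference map. The main theorem of *Transport-Aware Inference on Vector Bundles* compares the two mean squared errors. It gives an exact identity, a strictness criterion and a small-radius expansion. It also asserts that curvature does not decide strictness and that ambient projection can beat transport. We prove all of these statements in under a page, using Pythagoras' theorem and Taylor's theorem. The exact identity is a classical bias–variance calculation, and we claim no new idea for that step. The simplification lies in the remaining clauses, which become immediate once bias and sampling variance are kept together as a single squared norm. No parallel transport has to be computed, and the remainder comes with an explicit constant.

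## 1 INTRODUCTION

Parallel transport is the standard way to bring vectors from different fibres into one space before averaging them. Anonymous (2027), henceforth [TAI], asks whether it also has the lowest risk. The answer is Theorem 4 of that paper, the exact MSE decomposition behind its crossover result and its decision rule. We take this to be its main theorem.

**Motivation.** In [TAI] the risk gap is a sum of three terms: transformed noise, sampling variance and squared bias. The expansion of the gap is obtained term by term, from a single-path lemma and a bias proposition. That the gap can be negative is shown by computing transport on the sphere and differentiating in the curvature. However, the last two terms together are just the risk of the reference estimator on noiseless data. This quantity is a squared norm and does not involve the noise level. These two facts do most of the work.

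**Contributions.** **(1) A short proof of every clause** (Thm. 1). The expansion is one difference of squares, and the negative gap follows because the gap is affine in the noise variance. The claim about curvature, stated without proof in [TAI], follows by a substitution. **(2) Fewer hypotheses.** We do not use centred locations, or the bounded-geometry and fifth-moment conditions (R4)–(R5) cited in the original proof. **(3) The crossover** (Cor. 1). As a supplement, we recover the curvature crossover with explicit constants. For rotationally symmetric sampling within a hemisphere, we show that the exact gap changes sign at most once.

**Organization.** Section 2 fixes the model, and Sections 3 and 4 give the key formulas. Appendix A states the theorem formally and Appendix B contains its whole proof. Appendix C proves the supplementary results, on which the theorem does not depend.

## 2 SETUP AND OBSERVATION MODEL

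**Geometry.** Let $\mathcal E\to\mathcal M$ be a rank-$r$ vector bundle over a Riemannian manifold, with a fibre metric and a compatible connection $\nabla$. Fix $b_0\in\mathcal M$ and put $H=\mathcal E_{b_0}$. We use normal coordinates $x$ on a ball $\|x\|\le\rho_0$, where $\rho_0$ is less than the injectivity radius at $b_0$, and write $\mathcal E_x$ for the fibre over $\mathrm{Exp}_{b_0}(x)$.

Radial parallel transport $P_x:\mathcal E_x\to H$ is a smooth family of isometries with $P_0=I$. A *reference* is a bounded measurable family of linear maps $\tau_x:\mathcal E_x\to H$ with $\tau_0=I$. Its *relative map* is
$$\Phi(x)=\tau_xP_x^{-1}.$$
We call the reference *aligned* if $\Phi$ is $C^3$ and $D\Phi(0)=0$. In that case $A_2(x)=\frac12D^2\Phi(0)[x,x]$.

**Observations.** For a target $v^\star\in H$ we observe $y_i=P_{x_i}^{-1}v^\star+\varepsilon_i$, $i=1,\dots,n$. The pairs $(x_i,\varepsilon_i)$ are independent. The $x_i$ are copies of a random vector $x$ with $\|x\|\le\rho\le\rho_0$, and
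$$\mathbb E[\varepsilon_i\mid x_i]=0,\qquad \operatorname{Cov}(\varepsilon_i\mid x_i)=\sigma_v^2I.$$
The two estimators and their risk gap are
$$\hat v_{\rm prod}=\frac1n\sum_i\tau_{x_i}y_i,\qquad \hat v_{\rm bundle}=\frac1n\sum_iP_{x_i}y_i,$$
$$G=\mathbb E\|\hat v_{\rm prod}-v^\star\|^2-\mathbb E\|\hat v_{\rm bundle}-v^\star\|^2.$$
As in [TAI], set
$$\mathrm{Bias}_{\rm ref}=\mathbb E\hat v_{\rm prod}-v^\star,\qquad \Delta_{\rm noise}=\frac{\sigma_v^2}{n}\big(\mathbb E\operatorname{tr}\tau_x\tau_x^*-r\big).$$
For a function $f$ of the location, $\bar f=\frac1n\sum_if(x_i)$ is its sample mean, while $\mathbb Ef$ and $\operatorname{Cov}f$ refer to $f(x)$.

## 3 THE RISK GAP AS A NOISE TERM PLUS A SQUARE

Let $\delta(x)=\Phi(x)v^\star-v^\star$ be the error of the reference on one noiseless observation. Theorem 1 (Appendix A) rests on
$$G=\Delta_{\rm noise}+\mathbb E\|\bar\delta\|^2,\qquad 
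\mathbb E\|\bar\delta\|^2=\tfrac1n\operatorname{tr}\operatorname{Cov}\big(\Phi(x)v^\star\big)+\|\mathrm{Bias}_{\rm ref}\|^2. \tag{1}$$
Together these equalities are the identity of [TAI]. We read the other clauses from the first of them, as Table 1 shows.

*Table 1: The two proofs, clause by clause. Numbers in the middle column refer to [TAI].*

| Clause | In [TAI] | Here |
|---|---|---|
| Exact identity | Bias–variance formulas for both estimators | The same principle, as one orthogonal sum |
| Sign and strictness | Two nonnegative terms | One squared norm |
| $O(\rho^5)$ expansion | Lemma 2 and Prop. 7, with cross terms in variance and bias bounded under (R4)–(R5) | One difference of squares |
| Curvature neither necessary nor sufficient | Stated without proof | $\Phi$ can be prescribed freely |
| Projection can win | Explicit spherical transport (Prop. 6), then the derivative of the gap at zero curvature (Cor. 1) | $G$ is affine in $\sigma_v^2$ with negative slope |

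**Scope of the simplification.** The original argument for the first two rows is already elementary, and ours is not materially shorter there. The gain is in the last three rows. They make the complete theorem independent of the four auxiliary results named in the table.

## 4 WHEN DOES CURVATURE ENTER? THE SPHERE

Curvature matters once a particular reference ties $\Phi$ to the geometry. Formulas (2) and (3) below are Corollary 1 of [TAI]. The explicit constants and the final sentence are additions.

**Corollary 1 (Curvature crossover).** *Consider $TS^2$ with curvature $\kappa>0$, the Levi-Civita connection and ambient projection. If $\mathbb E[xx^\top]=\sigma_b^2I_2$ with $\sigma_b>0$, then*
$$G=\frac{\kappa^2\sigma_b^4\|v^\star\|^2}{4}-\frac{2\sigma_v^2\kappa\sigma_b^2}{n}+R,\qquad
|R|\le\frac{\kappa^2\rho^4}{n}\Big(\frac{\|v^\star\|^2}{4}+\frac{\sigma_v^2}{3}\Big)+\frac{\kappa^3\rho^6\|v^\star\|^2}{24}. \tag{2}$$
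*For $v^\star\ne0$, the leading part has the sign of $\kappa-\kappa^\star$, where $\kappa^\star=8\sigma_v^2/(n\sigma_b^2\|v^\star\|^2)$.*

*If the law of $x$ is rotationally symmetric, put $w=1-\cos(\sqrt\kappa\|x\|)$, $\alpha=\mathbb Ew$ and $\beta=\mathbb Ew^2$. Then*
$$G=\|v^\star\|^2\Big(\frac{\beta}{2n}+\frac{n-1}{4n}\alpha^2\Big)-\frac{\sigma_v^2}{n}(2\alpha-\beta). \tag{3}$$
*For a fixed such law and $\sigma_v>0$, this gap is negative for small $\kappa$ and has at most one zero in the range $0<\sqrt\kappa\,\rho\le\pi/2$.*

## 5 RELATED WORK

The model, the theorem and the interpretation of projection as shrinkage are due to [TAI], which contains the only earlier proof we know. Its Appendix L also records a formula for fixed locations whose average is the first equality in (1), but does not use it to prove the theorem.

Splitting the risk of a linear estimator into its noiseless error and a trace term is classical (Mallows, 1973). So is the fact that a contraction can beat an unbiased estimator when noise is large relative to signal, as in ridge regression (Hoerl & Kennard, 1970). McCormack & Hoff (2020) study shrinkage for Fréchet means.

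Das & Snášel (2026) reduce bundle-valued averages to independent vectors in a single fibre, as we do. They obtain concentration bounds and compare transport rules by a triangle inequality. Singer & Wu (2012) and Harland (2022) analyse how projections between nearby fibres approximate transport. The proof of Theorem 1 needs no such approximation.

## 6 CONCLUSION

The risk theorem uses only that parallel transport is a smooth family of isometries. Each of its clauses follows from writing the gap as a multiple of the noise variance plus the noiseless risk. Further geometry is needed only to evaluate those two quantities for a given reference, as on the sphere.

## APPENDIX

## A FORMAL STATEMENT OF THE MSE THEOREM

**Theorem 1 (MSE decomposition; Theorem 4 of [TAI]).** *In the model of Section 2 the following hold.*

**(a) Exact identity.** *For every reference,*
$$G=\Delta_{\rm noise}+\tfrac1n\operatorname{tr}\operatorname{Cov}\big(\Phi(x)v^\star\big)+\|\mathrm{Bias}_{\rm ref}\|^2.$$

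**(b) Sign and strictness.** *If $\tau$ is fibrewise isometric, then $\Delta_{\rm noise}=0$ and $G\ge0$. In this case $G>0$ if and only if $\Phi(x)v^\star$ is not almost surely constant or has mean different from $v^\star$.*

**(c) Expansion.** *If $\tau$ is aligned, then*
$$\Big|\,G-\Delta_{\rm noise}-\tfrac1n\operatorname{tr}\operatorname{Cov}\big(A_2(x)v^\star\big)-\big\|\mathbb E[A_2(x)]v^\star\big\|^2\Big|\le\tfrac16M_2M_3\|v^\star\|^2\rho^5,$$
*where $M_k=\sup\{\|D^k\Phi(z)[u,\dots,u]\|_{\rm op}:\|z\|\le\rho_0,\ \|u\|=1\}$.*

**(d) Curvature is neither necessary nor sufficient for strictness.** *Every bundle, curved or flat, has an aligned isometric reference with $G=0$. If $r\ge2$, $v^\star\neq0$ and $\Pr(x\ne0)>0$, it also has one with $G>0$.*

**(e) Projection can win.** *Suppose the fibres are subspaces of a Euclidean space with the induced metric, $\tau_x$ is orthogonal projection onto $H$, and $\Pr(\mathcal E_x\ne H)>0$. Then $\Delta_{\rm noise}<0$ whenever $\sigma_v>0$. For every $n$ and $v^\star$, we have $G<0$ exactly when $\sigma_v^2$ exceeds a finite threshold.*

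**Correspondence with [TAI].** Part (a) is its equation (16), and part (c) for isometric $\tau$ is its equation (17). Alignment is the standing hypothesis under which [TAI] defines $A_2$. As in its proof, the strictness criterion concerns isometric references. Parts (d) and (e) contain the two closing assertions of its theorem. On $TS^2$ the hypothesis of (e) is just $\Pr(x\ne0)>0$, because the tangent plane equals $H$ only at $\pm b_0$.

## B PROOF OF THEOREM 1

**(a)** Let $f$ be a bounded measurable $H$-valued function, and let $T_x:\mathcal E_x\to H$ be a bounded measurable family of linear maps. Write
$$\bar f+\frac1n\sum_iT_{x_i}\varepsilon_i=\mathbb Ef+\sum_i\frac{f(x_i)-\mathbb Ef}{n}+\sum_i\frac{T_{x_i}\varepsilon_i}{n}.$$
The $2n+1$ terms on the right are orthogonal in $L^2$. Indeed, the first is constant and the others are centred, terms with different indices are independent, and the two terms with index $i$ are orthogonal because $\mathbb E[\varepsilon_i\mid x_i]=0$. Since $\mathbb E[\|T_{x_i}\varepsilon_i\|^2\mid x_i]=\sigma_v^2\operatorname{tr}T_{x_i}T_{x_i}^*$, Pythagoras' theorem gives
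$$\mathbb E\Big\|\bar f+\frac1n\sum_iT_{x_i}\varepsilon_i\Big\|^2=\underbrace{\|\mathbb Ef\|^2+\tfrac1n\operatorname{tr}\operatorname{Cov}f}_{=\ \mathbb E\|\bar f\|^2\ \text{ (take }T=0)}+\frac{\sigma_v^2}{n}\,\mathbb E\operatorname{tr}T_xT_x^*. \tag{4}$$
The errors of $\hat v_{\rm prod}$ and $\hat v_{\rm bundle}$ are the cases $(f,T)=(\delta,\tau)$ and $(0,P)$. In particular $\mathrm{Bias}_{\rm ref}=\mathbb E\delta$. Subtracting, with $P_xP_x^*=I$, gives (1) and hence (a).

**(b)** Here $\tau_x\tau_x^*=I$, so $\Delta_{\rm noise}=0$ and $G=\mathbb E\|\bar\delta\|^2\ge0$. By (4), this vanishes exactly when $\delta(x)$ has zero variance and zero mean, that is, when $\delta(x)=0$ almost surely.

**(c)** Put $q(x)=A_2(x)v^\star$. For $\|x\|\le\rho$, Taylor's theorem gives
$$\|\delta-q\|\le\tfrac16M_3\rho^3\|v^\star\|,\qquad \|\delta\|,\ \|q\|\le\tfrac12M_2\rho^2\|v^\star\|.$$
Sample means obey the same bounds, so
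$$\big|\|\bar\delta\|^2-\|\bar q\|^2\big|=\big|\langle\bar\delta-\bar q,\ \bar\delta+\bar q\rangle\big|\le\tfrac16M_2M_3\|v^\star\|^2\rho^5.$$
Take expectations, using (1) for $\mathbb E\|\bar\delta\|^2$ and (4) for $\mathbb E\|\bar q\|^2$.

**(d)** Any smooth $\Phi$ with $\Phi(0)=I$ is the relative map of a reference, namely $\tau_x=\Phi(x)P_x$. Taking $\Phi\equiv I$ gives $G=0$. Next let $\Phi(x)$ be rotation through the angle $\|x\|^2/\rho_0^2\in[0,1]$ in a fixed plane containing $v^\star$. This reference is aligned and isometric, and $\delta(x)\neq0$ for $x\ne0$. Hence $G>0$ by (b).

**(e)** For an orthonormal basis $e_1,\dots,e_r$ of $\mathcal E_x$,
$$r-\operatorname{tr}\tau_x\tau_x^*=\sum_k\big(1-\|\tau_xe_k\|^2\big)=\sum_k\operatorname{dist}(e_k,H)^2.$$
This is positive unless $\mathcal E_x=H$, so its mean $c$ is positive. By (1), $G=\mathbb E\|\bar\delta\|^2-c\sigma_v^2/n$, and the first term does not depend on $\sigma_v$. The threshold is therefore $n\,\mathbb E\|\bar\delta\|^2/c$. $\square$

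## C SUPPLEMENTARY PROOFS

### C.1 Proof of Corollary 1

Write $v=v^\star$, $u=x/\|x\|$ and $\theta=\sqrt\kappa\|x\|$, so that $w=1-\cos\theta$. The choice of $u$ at $x=0$ is irrelevant, since $w=0$ there.

Along the great circle with initial direction $u$, the unit velocity and the constant unit vector normal to the circle's plane form a parallel frame. Projection onto $H$ sends the first to $u\cos\theta$ and fixes the second. Thus $\Phi=I-w\,uu^\top$, as in [TAI]. Since $\tau\tau^*=\Phi\Phi^*$,
$$\delta=-w\langle u,v\rangle u,\qquad \Delta_{\rm noise}=-\frac{\sigma_v^2}{n}\,\mathbb E\sin^2\theta.$$

*Leading order.* We use the inequalities
$$0\le w\le\theta^2/2,\qquad |w-\theta^2/2|\le\theta^4/24,\qquad |\sin^2\theta-\theta^2|\le\theta^4/3.$$
Since $\mathbb E\theta^2=2\kappa\sigma_b^2$, they give
$$\Big|\Delta_{\rm noise}+\frac{2\sigma_v^2\kappa\sigma_b^2}{n}\Big|\le\frac{\sigma_v^2\kappa^2\rho^4}{3n},\qquad 0\le\operatorname{tr}\operatorname{Cov}\delta\le\frac{\kappa^2\rho^4\|v\|^2}{4}.$$
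Put $B_0=-\mathbb E[\frac12\theta^2uu^\top]v=-\frac12\kappa\sigma_b^2v$. Then $\|\mathbb E\delta-B_0\|\le\kappa^2\rho^4\|v\|/24$ and $\|\mathbb E\delta+B_0\|\le\kappa\rho^2\|v\|$. Hence $\|\mathbb E\delta\|^2$ differs from $\|B_0\|^2$ by at most $\kappa^3\rho^6\|v\|^2/24$. Substituting in (1) proves (2), and factoring the leading part gives $\kappa^\star$.

*Exact formula.* Under rotational symmetry, $uu^\top$ averages to $I/2$ on each circle. Therefore $\mathbb E\delta=-\alpha v/2$ and $\mathbb E\|\delta\|^2=\beta\|v\|^2/2$. Also $\sin^2\theta=2w-w^2$. Substituting in (1) gives (3).

*At most one zero.* In the stated range $\alpha,\beta>0$, and (3) reads
$$\frac{nG}{\alpha}=\Big(\frac{\|v\|^2}{2}+\sigma_v^2\Big)\frac\beta\alpha+\frac{n-1}{4}\|v\|^2\alpha-2\sigma_v^2. \tag{5}$$
Let primes denote derivatives in $t=\sqrt\kappa$. Then $tw'=\theta\cot(\theta/2)\,w$ for $x\neq0$. Since $s\le\tan s\le4s/\pi$ on $[0,\pi/4]$, the factor $\theta\cot(\theta/2)$ lies in $[\pi/2,2]$.

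As $x$ is bounded, we may differentiate under the expectation. This gives $0<t\alpha'\le2\alpha$ and $t\beta'\ge\pi\beta$. Thus $\alpha$ and $\beta/\alpha$ are strictly increasing, and so is (5). Finally, both $\alpha$ and $\beta/\alpha$ are at most $\kappa\rho^2/2$, so (5) tends to $-2\sigma_v^2<0$ as $\kappa\to0$. $\square$

### C.2 Flat references and general fields

**The coefficient $A_2$.** Suppose $\tau$ is the transport of a flat connection $\nabla^0$, and $a=\nabla-\nabla^0$ vanishes at $b_0$. In the trivialization given by $\tau$, the transport equation for $\varphi(s)=\Phi(sx)$ is $\varphi'(s)=-a_j(sx)x^j\varphi(s)$, with $\varphi(0)=I$. Hence $\varphi'(0)=0$ and $\varphi''(0)=-\partial_ka_j(0)x^jx^k$. The reference is therefore aligned, with $A_2(x)=-\frac12\partial_{(k}a_{j)}(0)x^jx^k$. This is the coefficient in equation (4) of [TAI].

**General fields.** Let $y_i=V(x_i)+\varepsilon_i$ for a bounded measurable section $V$. Put $U=P_xV(x)$, $B=\mathbb EU-v^\star$ and $D=\mathbb E[(\Phi-I)U]$. Applying (4) to $(\Phi U-v^\star,\tau)$ and $(U-v^\star,P)$ and subtracting gives
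$$G=\Delta_{\rm noise}+\frac{\operatorname{tr}\operatorname{Cov}(\Phi U)-\operatorname{tr}\operatorname{Cov}U}{n}+2\langle B,D\rangle+\|D\|^2,$$
which is the general-field identity (18) of [TAI].
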